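# Multiblock ADMM with polynomial coupling constraints: sharp iteration complexity without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of the multiblock majorization minimization ADMM when its iterates are not assumed bounded. The objective is bounded below, the last block is smooth and enters through a surjective linear map, and the coupling is a polynomial of degree $p$. The surrogates satisfy a sufficient decrease condition and a relative error condition. If their proximal weight grows like $\|x\|^{2\alpha-2}$, with $1\le\alpha\le p$, the complexity of finding an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-2\alpha/(\alpha+1-p)})$ for $\alpha>p-1$, $\exp(\Theta(1/\varepsilon))$ for $\alpha=p-1$, and infinite for $\alpha<p-1$. The usual surrogates have $\alpha=1$. They can take exponential time on bilinear couplings, and on one trilinear problem they fail from an open set of starting points. The choice $\alpha=p$ gives $O(\varepsilon^{-2p})$. For stationarity of the composite form with a possibly nonconvex outer function, no randomized algorithm needs fewer gradients of that function, up to a constant. The results extend to PALM.

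## 1 Introduction

We study the problem
$$\min_{x,y}\;F(x)+h(y)\quad\text{s.t.}\quad \phi(x)+By=0,\tag{1}$$
where $x=(x_1,\dots,x_m)$, $F(x)=f(x)+\sum_{i=1}^m g_i(x_i)$, and $B$ is a linear map. None of the functions needs to be convex.

**Assumption 1.**

- (A1) $\nabla f$ is $L_f$-Lipschitz, and each $g_i$ is proper and lower semicontinuous.
- (A2) $\nabla h$ is $L_h$-Lipschitz, with $L_h>0$.
- (A3) $\sigma:=\lambda_{\min}(BB^*)>0$.
- (A4) $F(x)+h(y)$ is bounded below.
- (A5) $\phi$ is $C^2$, and the operator norms of $\nabla\phi(x)$ and $\nabla^2\phi(x)$ are at most $G(1+\|x\|)^{p-1}$, for some $G\ge1$ and some integer $p\ge1$.

Every polynomial map of degree at most $p$ satisfies (A5). Examples are matrix and tensor factorizations and quadratic classifiers.

Hien and Papadimitriou [10] introduced a multiblock ADMM (mADMM) for (1) under (A2)–(A4), and they also allow a nonsmooth $f$. They obtain an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations, provided that the iterates are bounded. They verify boundedness when the objective is coercive on the feasible set and $B$ is injective.

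Hypotheses of this kind are standard. Bounded multipliers are assumed in [4]. Bounded sequences are used in [7, 13] and in the analysis of proximal alternating linearized minimization (PALM) [3]. Coercivity or bounded level sets are used in [9, 12]. These conditions exclude many unregularized models. It is therefore natural to ask what the method guarantees without them.

We answer this question in terms of the *damping order* $\alpha\in[1,p]$ of the surrogates, defined in Condition 1. The table gives the worst case over instances and over runs satisfying that condition (Theorems 1 and 3).

| Damping order | Iterations to reach an $\varepsilon$-stationary point |
|---|---|
| $\alpha>p-1$ | $\Theta(\varepsilon^{-2\alpha/(\alpha+1-p)})$ |
| $\alpha=p-1$ | $\exp(\Theta(1/\varepsilon))$ |
| $\alpha<p-1$ | may never reach one |

There are three main consequences.

1. **Boundedness is not a technical assumption.** The usual proximal and Lipschitz gradient surrogates have order 1. With them, mADMM can need exponential time for a bilinear coupling. For a trilinear coupling its residual can stay at least $1/2$ forever, although the data are semialgebraic and all subproblems are strongly convex (Theorem 2).
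2. **An explicit surrogate repairs the method optimally.** It gives $O(\varepsilon^{-2p})$ iterations without knowledge of $\varepsilon$, and $O(\varepsilon^{-2})$ whenever the iterates are bounded. Theorem 4 gives two matching lower bounds.
3. **The multipliers are always bounded**, by an explicit constant (Proposition 1).

The closest earlier result we know is by Zhang [18]. He bounds the true stationarity residual of the single-block Bregman gradient method, and finds that the exponent deteriorates with the degree of a polynomial kernel. Such kernels come from [5, 14], and kernels shared by several blocks appear in [1]. The exponential and infinite regimes here have a different cause: one block drifts to infinity cheaply and makes the other blocks stiff. Our counterexample also differs from Powell's bounded cycle for coordinate descent [16] and from the divergence examples for gradient descent in [15]. To our knowledge, the threshold $\alpha=p-1$ and the lower bounds of Section 4 are new.

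Section 2 fixes the definitions. Section 3 proves the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Longer proofs are in the Appendix.

**Notation.** $\nabla\phi$ is the transposed Jacobian, $\nabla_i$ is differentiation in $x_i$, and $\partial$ is the limiting subdifferential. We write $\Delta y^{k+1}=y^{k+1}-y^k$, and likewise for other variables. By (A4), $F_*=\inf F$ and $h_*=\inf h$ are finite.

## 2 Preliminaries

### 2.1 Augmented Lagrangian and $\varepsilon$-stationary point

For $\beta>0$, the augmented Lagrangian is $\mathcal L_\beta=\psi+\sum_ig_i$, where
$$\psi(x,y,\omega)=f(x)+h(y)+\langle\omega,\phi(x)+By\rangle+\tfrac\beta2\|\phi(x)+By\|^2 .$$
When $y$ and $\omega$ are fixed, we put $\lambda(x)=\omega+\beta(\phi(x)+By)$. Then $\nabla_i\psi=\nabla_if+\nabla_i\phi\,\lambda$.

**Definition 1** ([10]). A point $(x,y)$ is $\varepsilon$-stationary if, for some $\omega$, all of the following residuals are at most $\varepsilon$:
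$$R_i=\operatorname{dist}\big(0,\partial g_i(x_i)+\nabla_if(x)+\nabla_i\phi(x)\omega\big),\quad R_y=\|\nabla h(y)+B^*\omega\|,\quad R_c=\|\phi(x)+By\|.$$

If $B=-I$, then (1) is the composite problem $\min\Phi$ with $\Phi=F+h\circ\phi$. In this case we also use
$$R_\Phi(x)=\operatorname{dist}(0,\partial\Phi(x)).$$
This criterion is stronger: $R_\Phi(x)\le\varepsilon$ implies that $(x,\phi(x))$ is $\varepsilon$-stationary.

### 2.2 Block surrogate functions

Fix $y$, $\omega$ and a current point $z$. A surrogate for block $i$ is a function $u_i(x_i)$ that majorizes $\psi$ along that block and equals it at $z_i$ [17]. We write
$$\delta=x_i-z_i,\qquad W=1+\|z\|+\|\delta\|,\qquad \ell_i(x_i)=\psi(z)+\langle\nabla_i\psi(z),\delta\rangle .$$
Note that $W$ involves the norm of all blocks.

**Example 1.**

(i) *Proximal surrogate.* If $\phi$ is affine in $x_i$ and $g_i$ is convex, take $u_i=\psi+\frac\tau2\|\delta\|^2$ with $\tau>L_f$.

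(ii) *Lipschitz gradient surrogate, with optional damping.* If $\phi$ is affine in $x_i$, take
$$u_i=\ell_i+\tfrac\gamma2L_i\|\delta\|^2+\tau W^{2\alpha-2}\|\delta\|^2,\qquad L_i=1+L_f+\beta\|\nabla_i\phi(z)\|^2,$$
with $\gamma>1$ and $\tau\ge0$.

(iii) *Damped proximal surrogate.* For any $\phi$, take $u_i=\psi+\tau W^{2p-2}\|\delta\|^2$ with $\tau>0$.

(iv) *Damped linearized surrogate.* For any $\phi$, take
$$u_i=\ell_i+MW^{2p-2}\|\delta\|^2,\qquad M=L_f+G\|\lambda(z)\|+\beta G^2 .$$

## 3 Multiblock ADMM without bounded iterates

Let $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_m^k)$.

**Algorithm 1** (mADMM [10]). Choose $x^0\in\operatorname{dom}F$, $y^0$ and $\omega^0$. For $k=0,1,\dots$, do the following.

1. For $i=1,\dots,m$, let $x_i^{k+1}$ minimize $u_i+g_i$, where $u_i$ is a surrogate at $(x^{k,i-1},y^k,\omega^k)$.
2. Let $y^{k+1}$ minimize $\langle\nabla h(y^k)+B^*\omega^k,y\rangle+\frac\beta2\|\phi(x^{k+1})+By\|^2+\frac{L_h}2\|y-y^k\|^2$.
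3. Set $\omega^{k+1}=\omega^k+\beta(\phi(x^{k+1})+By^{k+1})$.

We always assume
$$\beta\big(L_h+\beta\lambda_{\min}(B^*B)\big)\ge54L_h^2/\sigma,\tag{2}$$
which the penalty condition of [10] implies. Since $\lambda_{\min}(B^*B)\le\sigma$, it follows that $\beta\sigma\ge6L_h$.

Consider a block step from $z=x^{k,i-1}$ to $x^+=x^{k,i}$. Let $d=d^{k,i}\ge0$ be the decrease of $\mathcal L_\beta$ in this step. Put $\Delta\phi=\phi(x^+)-\phi(z)$ and $\lambda^{k,i}=\lambda(x^{k,i})$.

**Condition 1** (damping order $\alpha\in[1,p]$). There are $\eta,\kappa>0$ such that every block step satisfies
$$d\ge\eta\big(W^{2\alpha-2}\|\delta\|^2+\|\Delta\phi\|^2\big),\tag{3}$$
$$\operatorname{dist}\big(0,\partial g_i(x_i^+)+\nabla_i\psi(x^+)\big)\le\kappa W^{p-1}\sqrt d.\tag{4}$$

These are weighted forms of the sufficient decrease and relative error conditions of [2].

**Lemma 1.** *The functions in Example 1 are surrogates, their subproblems have solutions, and they satisfy Condition 1. The order is 1 for (i), and for (ii) with $\tau=0$. It is $\alpha$ for (ii) with $\tau>0$. It is $p$ for (iii) and (iv).*

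*Proof.* See Appendix A.1. □

### 3.1 Boundedness of the multipliers

Define $e^k=-B^*\omega^k-\nabla h(y^k)$ and
$$\Psi^k=\mathcal L_\beta(x^k,y^k,\omega^k)+\frac{3\|e^k\|^2}{\beta\sigma}-F_*-h_*,\qquad E=\Psi^0,$$
$$D_k=\sum_{i=1}^md^{k,i}+\frac{13L_h^2\|\Delta y^{k+1}\|^2+\|e^k\|^2}{\beta\sigma}.$$
The descent argument below follows [10]. The use of $\|\nabla h\|^2$ to bound the Lagrangian from below follows [11].

**Proposition 1.** *For any surrogates, $\sum_kD_k\le E$, and for all $k$ and $0\le i\le m$,*
$$2\|\omega^k\|^2+\|\lambda^{k,i}\|^2\le2\beta E.\tag{5}$$
*If (3) holds, then also*
$$R_y^{k+1}+R_c^{k+1}+\|\Delta\omega^{k+1}\|+\|\lambda^{k,i}-\omega^{k+1}\|+\|\phi(x^{k,i})+By^{k+1}\|\le C\sqrt{D_k}.\tag{6}$$
*Here the residuals are taken at $(x^{k+1},y^{k+1},\omega^{k+1})$, and $C$ depends only on $m,\eta,\beta,L_h,B$.*

*Proof.* The optimality condition for $y^{k+1}$ is $-B^*\omega^{k+1}=\nabla h(y^k)+L_h\Delta y^{k+1}$. Hence
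$$\|e^{k+1}\|\le2L_h\|\Delta y^{k+1}\|,\qquad B^*\Delta\omega^{k+1}=e^k-L_h\Delta y^{k+1}.\tag{7}$$

The $y$-step minimizes a majorant that is strongly convex with modulus $L_h+\beta\lambda_{\min}(B^*B)$. By (2), it decreases $\mathcal L_\beta$ by at least $27L_h^2\|\Delta y^{k+1}\|^2/(\beta\sigma)$. The multiplier step increases $\mathcal L_\beta$ by
$$\frac{\|\Delta\omega^{k+1}\|^2}{\beta}\le\frac{2\|e^k\|^2+2L_h^2\|\Delta y^{k+1}\|^2}{\beta\sigma}.$$
Adding the $x$-steps and using (7), we get $\Psi^{k+1}\le\Psi^k-D_k$.

Let $H=h(y^k)-h_*$. By (A2), $\|\nabla h(y^k)\|^2\le2L_hH$. Therefore
$$\frac{\|\omega^k\|^2}{2\beta}\le\frac{\|\nabla h(y^k)\|^2+\|e^k\|^2}{\beta\sigma}\le\frac H3+\frac{\|e^k\|^2}{\beta\sigma}.$$
The $x$-steps do not increase $\mathcal L_\beta$. Completing the square in $\mathcal L_\beta(x^{k,i},y^k,\omega^k)$ thus gives
$$\Psi^k\ge H+\frac{3\|e^k\|^2}{\beta\sigma}+\frac{\|\lambda^{k,i}\|^2-\|\omega^k\|^2}{2\beta}\ge\frac{2\|\omega^k\|^2+\|\lambda^{k,i}\|^2}{2\beta}.$$
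This proves (5) and $\sum_kD_k\le E$.

Finally, $R_y^{k+1}=\|e^{k+1}\|$, $R_c^{k+1}=\|\Delta\omega^{k+1}\|/\beta$, and
$$\omega^{k+1}-\lambda^{k,i}=\beta\big(\phi(x^{k+1})-\phi(x^{k,i})+B\Delta y^{k+1}\big).$$
So (6) follows from (3) and (7). □

### 3.2 Iteration complexity

In this subsection $C$ may depend on $m$, $\beta$, $\|B\|$, the constants in Assumption 1 and Condition 1, and upper bounds on $E$ and $\|x^0\|$. It does not depend on $\varepsilon$ or on the dimensions. Define the concave function
$$I(r)=\int_1^rt^{\alpha-p}\,dt .$$

**Theorem 1.** *Suppose Assumption 1, (2) and Condition 1 hold, and let $0<\varepsilon\le1$. Let $K$ be the first $k\ge1$ at which all residuals at $(x^k,y^k,\omega^k)$ are at most $\varepsilon$.*

*(i) If $\alpha>p-1$, then $K\le C\varepsilon^{-2\alpha/(\alpha+1-p)}$. In particular, $K\le C\varepsilon^{-2p}$ for $\alpha=p$.*

*(ii) If $\alpha=p-1$, then $K\le\exp(C/\varepsilon)$.*

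*(iii) For any $\alpha$, if $1+\|x^k\|\le\rho$ for all $k$, then $K\le C\rho^{2p-2}\varepsilon^{-2}$.*

*When $B=-I$, the same bounds hold with $R_\Phi$ included among the residuals.*

*Proof.* Put $\rho_k=1+\|x^k\|$. By (3), $\|\Delta x^{k+1}\|^2\le E/\eta$. Hence every $W$ in sweep $k$ lies between $\rho_k/C$ and $C\rho_k$. Using (3) again,
$$\|\Delta x^{k+1}\|\le C\rho_k^{1-\alpha}\sqrt{D_k}.\tag{8}$$

We compare $R_i^{k+1}$ with the left side of (4). They differ by at most
$$L_f\|\Delta x^{k+1}\|+\|\nabla\phi(x^{k+1})\|\,\|\omega^{k+1}-\lambda^{k,i}\|+\|\nabla\phi(x^{k+1})-\nabla\phi(x^{k,i})\|\,\|\lambda^{k,i}\|.$$
By (A5) and (4)–(6), every residual at iterate $k+1$ is therefore at most $C\rho_k^{p-1}\sqrt{D_k}$. For $B=-I$ this bound also covers $R_\Phi$, because
$$R_\Phi\le\sum_iR_i+\|\nabla\phi\|(R_y+L_hR_c).$$

Suppose that each of the iterates $1,\dots,N$ has a residual above $\varepsilon$. Then
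$$\varepsilon\le C\rho_k^{p-1}\sqrt{D_k}\qquad(0\le k<N).\tag{9}$$
Squaring and summing gives
$$N\le C\varepsilon^{-2}\max_{k<N}\rho_k^{2p-2},\tag{10}$$
which proves (iii).

The same inequality also confines the iterates. By concavity of $I$, (8) and (9),
$$I(\rho_{k+1})-I(\rho_k)\le\rho_k^{\alpha-p}\|\Delta x^{k+1}\|\le C\rho_k^{1-p}\sqrt{D_k}\le CD_k/\varepsilon .$$
Hence $I(\rho_k)\le C/\varepsilon$ for $k\le N$. If $\alpha>p-1$, this gives $\rho_k\le C\varepsilon^{-1/(\alpha+1-p)}$. If $\alpha=p-1$, it gives $\rho_k\le e^{C/\varepsilon}$. Substituting in (10) proves (i) and (ii). □

The confinement step is related to Ekeland's principle [8]: moving far with a large residual uses up the available decrease. It yields a bound for every $\varepsilon$ exactly when $I(\infty)=\infty$.

### 3.3 Block methods without multipliers

Let $B=-I$. The *direct method* applies Step 1 to $\Phi$, with $\psi=f+h\circ\phi$. PALM [3] is its Lipschitz gradient version. For this method set
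$$y^k=\phi(x^k),\quad\omega^k=\nabla h(y^k),\quad\lambda(x)=\nabla h(\phi(x)),\quad D_k=\sum_id^{k,i},\quad E=\Phi(x^0)-F_*-h_*,$$
where $d^{k,i}$ is now the decrease of $\Phi$.

**Proposition 2.** *Theorem 1 holds for the direct method, and so do Theorems 2, 3 and 4(i) below. Lemma 1 holds for Example 1(ii)–(iv), with $\beta$ replaced by $L_h$.*

*Proof.* Monotonicity of $\Phi$ gives $\sum_kD_k\le E$ and $\|\lambda^{k,i}\|^2\le2L_hE$. In (6), $R_y=R_c=0$, and the remaining terms are bounded by a constant times the sum of the $\|\Delta\phi\|$ in the sweep. The proofs of the theorems use the updates of $y$ and $\omega$ only through these facts, except that Theorem 3 uses $y^k=\omega^k=0$, which holds here too. The estimates in Appendix A.1 for (ii)–(iv) hold with $L_h$ in place of $\beta$, by (A2). □

## 4 Worst-case examples

### 4.1 The usual surrogates

For $\nu\in\{1,2\}$ and $a,s\in(0,1]$, consider
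$$\min\;\sum_{i=1}^\nu t_i^{-s}+(1-au)_++\tfrac12y^2\quad\text{s.t.}\quad t_1\cdots t_\nu\,(u-v)-y=0,\tag{11}$$
where $t^{-s}=+\infty$ for $t\le0$. The scalar blocks are updated in the order $t_1,\dots,t_\nu,u,v$. The objective is convex, separable and nonnegative. It is semialgebraic for rational $s$.

We allow any surrogates of the form
$$\psi+\tfrac12\tau_i^k\delta^2,\qquad\tau\le\tau_i^k\le\bar\tau\big(1+|\nabla_i\phi|^2\big),\tag{12}$$
with fixed $\tau,\bar\tau>0$. This covers proximal block minimization and the undamped Example 1(ii). It also covers PALM with constants $\gamma\max\{1,|\nabla_i\phi|^2\}$, $\gamma>1$. All subproblems are strongly convex, and Condition 1 holds with order 1.

**Theorem 2.** *Fix $\tau,\bar\tau$ and $\beta$ satisfying (2). There are $X\ge1$ and $A\ge3$ such that the following holds from every start in the nonempty open set*
$$\{t_i^0>X\text{ for all }i,\quad u^0<1/2,\quad E<4\}.$$

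*(i) If $\nu=2$ and $a=s=1$, no iterate is $\varepsilon$-stationary for any $\varepsilon<1/2$.*

*(ii) If $\nu=1$, $\varepsilon\le1/(2A)$, $a=3\varepsilon$ and $s\in[A\varepsilon,2A\varepsilon]$, no iterate with $k\le e^{1/s}$ is $\varepsilon$-stationary.*

*Proof.* See Appendix A.2. □

The mechanism is as follows. The variables $u$ and $v$ have to advance together, and each sweep advances them by an amount of order $(t_1\cdots t_\nu)^{-2}$. Meanwhile $u-v$ is tiny, so the $t_i$ hardly feel the coupling and drift to infinity. For $\nu=2$ the advances are summable.

### 4.2 Sharpness for every damping order

**Theorem 3.** *Let $p\ge2$ and $\alpha\in[1,p]$. For all small $\varepsilon$ there is a two-block instance, with convex $g_i$ and $h$ and a polynomial coupling of degree $p$, and a run satisfying Condition 1 with order $\alpha$, such that:*

*(i) if $\alpha>p-1$, no iterate before $c\,\varepsilon^{-2\alpha/(\alpha+1-p)}$ is $\varepsilon$-stationary;*

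*(ii) if $\alpha=p-1$, no iterate before $\exp(c/\varepsilon)$ is $\varepsilon$-stationary;*

*(iii) if $\alpha<p-1$, no iterate is $\varepsilon$-stationary.*

*The constant $c>0$ and all constants entering Theorem 1 are independent of $\varepsilon$. In (iii) the instance is also independent of $\varepsilon$.*

*Proof.* See Appendix A.3. □

### 4.3 Optimality of the exponent $2p$

We use the following result of Carmon, Duchi, Hinder and Sidford [6, Theorem 2]. There is $c_0>0$ such that, for every $\zeta>0$ and every randomized first-order algorithm, some function $H$ on some $\mathbb R^n$ has these properties:

- $\nabla H$ is 1-Lipschitz and $H(0)-\inf H\le1$;
- the algorithm needs at least $c_0\zeta^{-2}$ queries to find a point with $\|\nabla H\|\le\zeta$ with probability at least $1/2$.

**Theorem 4.** *Let $0<\varepsilon\le1/3$.*

*(i) For $p\ge1$, there is a two-block instance with coupling $x_1^p-x_2^p$ and $E=1$ on which every run of Algorithm 1 satisfying $d\ge\eta\|\Delta\phi\|^2$ needs at least $\eta(5\varepsilon)^{-2p}$ iterations to become $\varepsilon$-stationary.*

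*(ii) Let $p\ge2$, $\phi(t,w)=(t,t^{p-1}w)$, and let $F$ be the indicator of the cone $\{(t,w):p\|w\|\le t\}$. Consider any randomized algorithm that knows $F$ and $\phi$ and queries values and gradients of $h$. For some dimension of $w$ and some $h$ with $L_h=1$ and $h(0)-h_*\le5$, it needs at least $\frac{c_0}{2p^2}\varepsilon^{-2p}-1$ queries to output a point with $R_\Phi\le\varepsilon$ with probability at least $1/2$.*

*Proof.* (i) Take $f=0$, $h(y)=y^2/2$ and $B=-1$. Restrict both blocks to $[1,\infty)$, and on this set let $g_1=0$ and $g_2(x_2)=(1-5\varepsilon(x_2-1))_+$. Start at $x_1=x_2=1$, $y=\omega=0$. Put $R=1+1/(5\varepsilon)$.

Suppose an $\varepsilon$-stationary point has $x_2<R$. There $\partial g_1\subset(-\infty,0]$ and $\partial g_2\subset(-\infty,-5\varepsilon]$, so
$$-p\,\omega x_2^{p-1}\ge4\varepsilon,\qquad-p\,\omega x_1^{p-1}\le\varepsilon .$$
Thus $0<-\omega\le\varepsilon$. The bounds on $R_y$ and $R_c$ give $|x_1^p-x_2^p|\le3\varepsilon\le1$. Hence $x_2^{p-1}\le2x_1^{p-1}$, which contradicts the displayed inequalities.

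So if iterate $k$ is $\varepsilon$-stationary, then $x_2^k\ge R$. By the Cauchy–Schwarz inequality and Proposition 1,
$$(5\varepsilon)^{-p}\le R^p-1\le\sum_{j<k}\big|(x_2^{j+1})^p-(x_2^j)^p\big|\le\sqrt{k/\eta}.$$

(ii) Let $h(t,y)=h_0(t)+H(y)$. Here $h_0'=-3\varepsilon$ for $t\le1/\varepsilon$, after which $h_0'$ increases with slope 1 until it reaches 0, and then stays 0. We have $L_h=1$ and $h(0)-h_*\le5$.

Suppose $R_\Phi(t,w)\le\varepsilon$. Then every feasible direction $\xi$ has directional derivative at least $-\varepsilon\|\xi\|$. At the apex, the direction $(1,0)$ has derivative $-3\varepsilon$, so $t>0$.

Let $b=\nabla H(t^{p-1}w)$, and let $\hat b=b/\|b\|$, with $\hat b=0$ if $b=0$. Consider
$$\xi=\Big(1,\;-\frac{(p-1)w}{t}-\frac{\hat b}{p}\Big).$$
For small $r>0$, the second component of $(t,w)+r\xi$ has norm at most $(t-(p-1)r+r)/p\le(t+r)/p$. So $\xi$ is feasible. Also $\|\xi\|\le\sqrt2$.

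The derivative along $\xi$ is $h_0'(t)-t^{p-1}\|b\|/p$. Therefore
$$|h_0'(t)|+t^{p-1}\|b\|/p\le\sqrt2\,\varepsilon .$$
This forces $t>1/\varepsilon$, and then $\|b\|\le\sqrt2\,p\,\varepsilon^p$. One further query, at $t^{p-1}w$, thus solves the problem of [6] with $\zeta=\sqrt2\,p\,\varepsilon^p$. □

In (ii), the constant $G$ depends only on $p$. Started from $x^0=0$, $y^0=0$ and $\omega^0=\nabla h(0)$, Algorithm 1 has $E\le5$, and it uses one gradient of $h$ per iteration. With Example 1(iv), it therefore matches the lower bound.

**Remark 1.** Part (i) needs two blocks, and part (ii) needs the criterion $R_\Phi$. To see this, let $m=1$ and $u_1=\psi+\frac\tau2\|\delta\|^2$. At $(x^{k+1},y^{k+1})$, use the multiplier $\lambda^{k,1}=\omega^{k+1}-\beta B\Delta y^{k+1}$. Then $R_1\le\tau\|\delta\|$, and by (7) all residuals of Definition 1 are $O(\sqrt{D_k})$. So exact proximal minimization over the whole of $x$ needs only $O(\varepsilon^{-2})$ iterations.

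## 5 Conclusion

Without bounded iterates, the worst-case complexity of mADMM and PALM under Condition 1 is governed by the integral $\int^\infty t^{\alpha-p}dt$. If it converges, the methods can fail. If it diverges, its growth determines the complexity. A proximal weight of order $\|x\|^{2p-2}$, based on all blocks, attains the optimal exponent $2p$.

Our guarantees concern the best iterate. We do not claim that the iterates converge, since (1) need not have a stationary point. The instances in Theorem 2(ii), Theorem 3(i)–(ii) and Theorem 4 depend on $\varepsilon$. Theorem 4(ii) uses a nonconvex $h$, and we leave open the optimal oracle complexity for convex $h$.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

We use four facts.

- Minimality of $x_i^+$ gives $d\ge u_i(x_i^+)-\psi(x^+)$.
- By Fermat's rule, the left side of (4) is at most $\|\nabla u_i(x_i^+)-\nabla_i\psi(x^+)\|$.
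- The function $\delta\mapsto W^{2\alpha-2}\|\delta\|^2$ is $C^1$, and its gradient has norm at most $2\alpha W^{2\alpha-2}\|\delta\|$.
- By (A5), $\|\Delta\phi\|\le GW^{p-1}\|\delta\|$.

In each case below, $u_i-\psi$ is at least a positive multiple of $\|\delta\|^2$. Since $\mathcal L_\beta$ is lower semicontinuous and bounded below in $x$, the subproblems have solutions.

(i) The subproblem objective is the sum of a convex function and the quadratic $\frac\beta2\|\Delta\phi\|^2$. Hence $d\ge\frac\tau2\|\delta\|^2+\frac\beta2\|\Delta\phi\|^2$. The error in (4) is at most $\tau\|\delta\|$.

(ii) The block gradient of $\psi$ is $L_i$-Lipschitz, so
$$d\ge\big(\tfrac{\gamma-1}2L_i+\tau W^{2\alpha-2}\big)\|\delta\|^2 .$$
Since $L_i\|\delta\|^2\ge\|\delta\|^2+\beta\|\Delta\phi\|^2$, inequality (3) holds. The error in (4) is at most $((\gamma+1)L_i+2\alpha\tau W^{2\alpha-2})\|\delta\|$. Now (4) follows from $L_i\le(1+L_f+\beta G^2)W^{2p-2}$ and $\alpha\le p$.

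(iii) Here $d\ge\tau W^{2p-2}\|\delta\|^2\ge\tau\|\Delta\phi\|^2/G^2$. The error in (4) is at most $2p\tau W^{2p-2}\|\delta\|$.

(iv) For any value of $x_i$, expanding the square gives
$$\psi-\ell_i\le\tfrac{L_f}2\|\delta\|^2+\big\langle\lambda(z),\Delta\phi-\nabla_i\phi(z)^{\top}\delta\big\rangle+\tfrac\beta2\|\Delta\phi\|^2\le\tfrac M2W^{2p-2}\|\delta\|^2 .$$
So $u_i$ is a surrogate and $d\ge\frac M2W^{2p-2}\|\delta\|^2$. Since $M\ge\beta G^2$, this gives (3).

Similarly, $\|\nabla_i\psi(x^+)-\nabla_i\psi(z)\|\le MW^{2p-2}\|\delta\|$. The error in (4) is thus at most
$$(2p+1)MW^{2p-2}\|\delta\|\le(2p+1)\sqrt{2M}\,W^{p-1}\sqrt d .$$
By (5), which holds for all surrogates, $M\le L_f+G\sqrt{2\beta E}+\beta G^2$. □

### A.2 Proof of Theorem 2

In this proof, constants depend only on $\beta,\tau,\bar\tau$. In particular they do not depend on $X,a,s$. The stated set is nonempty, because $t_i^0=X+1$ and $u^0=v^0=y^0=\omega^0=0$ give $E\le3$.

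By strong convexity of the subproblems, $d\ge\eta(\delta^2+|\Delta\phi|^2)$ for a constant $\eta>0$. So Proposition 1 applies. Put
$$P_j=t_1^j\cdots t_\nu^j,\qquad S_k=\sum_{j=1}^kP_j^{-2},\qquad\vartheta=\min\{1,\eta/16\}.$$
Let $N=\infty$ in (i) and $N=\lfloor e^{1/s}\rfloor$ in (ii). We prove by induction that, for all $k\le N$,
$$t_i^j\ge1\quad(j\le k,\ i\le\nu),\qquad a^2S_k\le\vartheta.\tag{13}$$
This holds for $k=0$. Assume it holds for some $k<N$.

*Step 1: the coupling exerts a summable force.* Since $R_y=|y-\omega|$, inequality (6) gives
$$|\lambda^{j,i}|+|\phi(x^{j,i})|\le2|\omega^j|+C\sqrt{D_j}\qquad(j\ge0,\ 0\le i\le m).\tag{14}$$
By (5), the left side is bounded by a constant.

Let $1\le j\le k$. The update that produces $u^j$ satisfies
$$|\lambda|P_j\le a+\bar\tau(1+P_j^2)|\Delta u^j|,$$
where $\lambda=\lambda^{j-1,\nu+1}$. In this step $P_j|\Delta u^j|=|\Delta\phi|\le C\sqrt{D_{j-1}}$, and $P_j\ge1$. With (6) we obtain
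$$|\omega^j|\le a/P_j+C\sqrt{D_{j-1}}.$$
Combining this with (13), (14) and $\sum_jD_j<4$ gives
$$\sum_{j=0}^k|\lambda^{j,i}\phi(x^{j,i})|\le C.\tag{15}$$

*Step 2: the variables $t_i$ drift.* Fix $i\le\nu$ and write $t^j=t_i^j$. We have $t_i\nabla_i\phi=\phi$. For $j\le k$, the boundedness of $\phi$ and (12) therefore give $\tau\le\tau_i^j\le C$. Multiplying the optimality condition by $t^{j+1}$ yields
$$\tau_i^j\,t^{j+1}\Delta t^{j+1}=s\,(t^{j+1})^{-s}-\lambda^{j,i}\phi(x^{j,i}).$$
Consequently
$$(t^{j+1})^2-(t^j)^2\ge c\,s\,(t^{j+1})^{-s}-b_j,\qquad b_j=\tfrac2\tau|\lambda^{j,i}\phi(x^{j,i})|+|\Delta t^{j+1}|^2 .$$
By (15), $\sum_{j\le k}b_j\le C_1$ for a constant $C_1$. Take $X^2\ge2C_1+2$. For $l\le j\le k+1$ we then have
$$(t^j)^2\ge X^2-C_1\ge C_1+2,\qquad(t^l)^2\le(t^j)^2+C_1\le2(t^j)^2 .$$
In particular $t^{k+1}\ge1$. Summing the drift inequality gives $(t^j)^2\ge X^2/2+c\,sj\,(2t^j)^{-s}$. Hence
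$$(t^j)^{2+s}\ge c'(X^2+sj)\qquad(j\le k+1).\tag{16}$$

*Step 3: closing the induction.* In (i), inequality (16) gives
$$S_{k+1}\le C\sum_{j\ge1}(X^2+j)^{-4/3}\le CX^{-2/3}.$$
This is at most $\vartheta$ when $X$ is large enough.

In (ii), we have $(1+sj)^{s/2}\le3$ for $j\le e^{1/s}$. So (16) gives
$$S_{k+1}\le C\sum_{j=1}^N\frac1{1+sj}\le\frac C{s^2}.$$
Thus $a^2S_{k+1}\le9C/A^2\le\vartheta$ when $A$ is large enough. This proves (13).

*Step 4: the residual stays large.* For $k\le N$, the Cauchy–Schwarz inequality gives
$$|u^k-u^0|\le S_k^{1/2}\Big(\sum_jP_j^2|\Delta u^j|^2\Big)^{1/2}\le\sqrt{4S_k/\eta}\le\frac1{2a}.$$
So $u^k<1/a$. For any multiplier $\omega$, the residuals of the blocks $u$ and $v$ are then $|\omega P_k-a|$ and $|\omega P_k|$. One of them is at least $a/2$. This proves both parts. □

### A.3 Proof of Theorem 3

Take the blocks $t$ and $(v,u)$, with $\phi=t^{p-1}v$, $f=0$, $h(y)=y^2/2$ and $B=-1$. Let
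$$g_1(t)=\big(1-I(t)/N\big)_+\ \text{ for }t\ge1,\qquad g_2(v,u)=(1-au)_+,$$
with $g_1=+\infty$ for $t<1$. Both functions are convex.

Put $C_0=2\alpha\,9^{\alpha-1}\ge2$. We choose $a$ and $N$ with $aN=1/C_0$, as follows.

- If $\alpha\ge p-1$, take $a=2\varepsilon$, and define $R$ by $I(R)=N$.
- If $\alpha<p-1$, take $N=I(\infty)$ and $R=\infty$.

Start at $t=1$ and $v=u=y=\omega=0$, so that $E=2$. Use $\psi+W^{2\alpha-2}\delta^2$ as the surrogate for $t$. For $(v,u)$ use Example 1(ii) with $\gamma=2$ and $\tau=1$.

By induction $v^k=y^k=\omega^k=0$, and $t^k$ and $u^k$ are nondecreasing. In the $t$-steps, $\Delta\phi=0$, $d\ge W^{2\alpha-2}\delta^2$, and the error in (4) is at most $2\alpha W^{2\alpha-2}\delta$. Together with Lemma 1, this verifies Condition 1.

We claim that $u^k\le I(t^k)$ as long as $t^k<R$. Assume this at $k$, and write $t=t^{k+1}<R$ and $\delta=t-t^k$. Since $u^k\le I(t^k)\le t^k$, the $t$-step has $W\le3t$. Its optimality condition gives
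$$t^{\alpha-p}/N\le2\alpha W^{2\alpha-2}\delta\le C_0\,t^{2\alpha-2}\delta .$$
In the second block $\gamma L_i\ge t^{2p-2}$. Therefore
$$\Delta u^{k+1}\le a\,t^{2-2p}\le aNC_0\,t^{\alpha-p}\delta\le I(t^{k+1})-I(t^k),$$
where the last step uses $aNC_0=1$ and the concavity of $I$. This proves the claim.

While $t^k<R$, we thus have $au^k\le aN\le1/2$. The variable $u$ does not appear in $\phi$, so the residual of the second block is at least $a$ for every multiplier. This proves (iii), for all $\varepsilon<a$.

It remains to bound the time needed to reach $R$. Each $t$-step satisfies
$$(t^{k+1})^\alpha-(t^k)^\alpha\le\alpha W^{\alpha-1}\delta\le\alpha\sqrt d .$$
Hence $(t^k)^\alpha\le1+\alpha\sqrt{2k}$. No iterate with $k<(R^\alpha-1)^2/(2\alpha^2)$ is therefore $\varepsilon$-stationary.

Finally, $N=1/(2C_0\varepsilon)$. If $\alpha>p-1$, then $R^{\alpha+1-p}=1+(\alpha+1-p)N$. If $\alpha=p-1$, then $R=e^N$. These give (i) and (ii). □
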